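# Equilibrium Limits of Finite Societies of Dreaming Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider any fixed number of associative memories that store the same $p\approx\alpha N$ random binary patterns. Each has its own finite dreaming time and positive temperature, and they interact in any way that does not depend on the patterns. We prove lower bounds, independent of the number of agents and of the interaction, on the dreaming needed for some agent to have a macroscopic equilibrium overlap with some pattern. For $0.8\le\alpha<1$, some agent must dream for longer than $t_*(\alpha)-\theta(\alpha)$. Here $t_*$ is explicit and diverges exponentially in $1/(1-\alpha)$, while $\theta<1/4$ vanishes doubly exponentially. An isolated network that dreams for longer than $t_*$ already has such an overlap at low temperature. Societies that do not dream fail for $\alpha\ge0.137$, and all societies fail for $\alpha\ge1$. In these regions a strongly attracting pair is in the reinforced delusion phase predicted by Zanin and Caticha. The results concern the Gibbs measure and do not exclude metastable retrieval.

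## 1. Introduction

A group of learning machines can try to improve in two ways: each member can process its data further, or the members can consult one another. We ask how much of the first can be replaced by the second.

In the Hopfield model [1], retrieval states are predicted to be metastable up to the load $\alpha\approx0.138$, but to dominate the equilibrium only up to $\alpha\approx0.05$ [2]. Unlearning [3] improves the model by reworking the synapses after the patterns have been presented. Fachechi, Agliari and Barra [4] combined it with reinforcement into a rule with one parameter, the dreaming time, and found that the capacity then grows to about one. See also [5].

Zanin and Caticha [6] coupled two such networks through their overlap and regarded the coupling as an external counterpart of dreaming. Their replica symmetric solution has phases where one or both agents benefit. It also has a *reinforced delusion* phase, where the agents agree on a state unrelated to the patterns. They observed that the benefit saturates at strong coupling, and explained why their calculation is hard to extend to three or more agents. Other assemblies of associative memories are studied in [7, 8].

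For one Hebbian network, the limiting free energy was recently shown to exist [9] and was identified [10]. A numerical solution places the equilibrium threshold near $0.057$ [11]. We know of no earlier bound that holds for all interactions at once, and the question above requires such a bound.

We obtain one without solving the model. A large set of random patterns behaves as if it contained blurred patterns that were never stored. We call these *counterfeits*. A convexity argument shows that, when dreaming is too short, a counterfeit is worth more than a true pattern to every society. For $0.8\le\alpha<1$, the resulting bound almost coincides with what one agent achieves alone.

Several ingredients are borrowed. The counterfeit is hidden by quiet planting [12], in the hidden direction model of unsupervised learning [13]. We show that it is hidden using the formula of [14], together with a rejection step like the one in [15]. The reduction to finitely many binary patterns follows [9, 10], and we prove the version needed for dreaming and interaction. The comparison between true and counterfeit patterns, and its consequences for societies, are the new contribution.

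## 2. Model of a society of neural networks

### 2.1 Introduction of the model

The patterns $\xi^1,\dots,\xi^p$ are independent and uniform on $\{\pm1\}^N$, with $p/N\to\alpha>0$. They form the columns of a matrix $X$. Put
$$W=\frac{XX^T}{N},\qquad G_t=(1+tW)^{-1},\qquad J_t=(1+t)WG_t .$$
Then $J_t$ is the synaptic matrix of [4] after a dreaming time $t$, and $J_0$ is the Hebb matrix.

A **society** consists of the following data:

- a number $K$ of agents;
- dreaming times $t_k\in[0,\infty)$ and inverse temperatures $\beta_k\in(0,\infty)$;
- for each $N$, a probability measure $P_N$ on the states $\sigma=(\sigma^1,\dots,\sigma^K)\in([-1,1]^N)^K$, which does not depend on the patterns.

The numbers $K,t_k,\beta_k$ do not depend on $N$. The Gibbs measure is
$$\mathcal G(d\sigma)=\frac{e^{\mathcal E_X(\sigma)}}{Z}P_N(d\sigma),\qquad \mathcal E_X(\sigma)=\frac12\sum_{k=1}^K\beta_k\,\sigma^k\cdot J_{t_k}\sigma^k. \tag{1}$$

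The interaction is contained in $P_N$, which is otherwise arbitrary. It may include attraction, repulsion, many-agent terms and hard constraints. An isolated network has $K=1$ and $P_N$ uniform on $\{\pm1\}^N$. The attracting pair solved in [6] has Ising neurons, $\beta_1=\beta_2=\beta$, and
$$P_N(\sigma)\propto e^{\beta\epsilon Nh^2},\qquad h=\sigma^1\cdot\sigma^2/N. \tag{2}$$

### 2.2 Order parameters

Let
$$m^\mu_k=\frac{\xi^\mu\cdot\sigma^k}{N},\qquad m^\mu=(m^\mu_k)_{k\le K},\qquad m_{\max}=\max_{k,\mu}|m^\mu_k| .$$
We write w.h.p. for "with probability tending to one over the disorder".

A society **retrieves** if there are $\eta,c>0$ with $\mathcal G(m_{\max}<\eta)\le e^{-cN}$ w.h.p. It **fails** if for every $\eta>0$ there is $c>0$ with $\mathcal G(m_{\max}\ge\eta)\le e^{-cN}$ w.h.p. Failure therefore excludes partial recall and mixtures of patterns, for every agent.

By the Marchenko–Pastur law, $N^{-1}\operatorname{tr}G_t$ converges to a number $g\in(0,1]$. Dreaming enters our results through $x=tg$, which satisfies
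$$g=1-\frac{\alpha x}{1+x},\qquad t=\frac{x(1+x)}{1+\kappa x},\qquad\kappa=1-\alpha. \tag{3}$$
The parameter $x$ is increasing in $t$ and nonincreasing in $\alpha$.

### 2.3 Phase boundaries and discussion

We first give a general criterion and then apply it to three cuts of the parameter space. The theorems are proved in the Supplemental Material.

#### 2.3.1 Counterfeit patterns

Let $y$ have a law $\nu$ whose density $\ell$ with respect to the standard normal law is even, bounded and continuous. Let $z$ be an independent standard normal variable. Write $D(q)$ for the relative entropy of $\sqrt q\,y+\sqrt{1-q}\,z$ with respect to $z$, and put $\Lambda(q)=-q-\log(1-q)$.

We call $\nu$ a **counterfeit** for $(\alpha,t)$ if
$$(\mathbb E|y|)^2>1+x\operatorname{Var}|y| \tag{4}$$
and
$$\alpha>\sup_{0<q<1}\frac{2D(q)}{\Lambda(q)}. \tag{5}$$

Condition (4) says that a column with entries drawn from $\nu$ is strong enough to make up for its blur. Dreaming raises the price $x$ of the blur. Condition (5) says that such a column can be hidden among Gaussian ones.

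**Theorem 1.** *Suppose that a counterfeit exists for $(\alpha,t)$. Then every society with $\max_kt_k\le t$ fails. More precisely, there is $\lambda=\lambda(\alpha,t,K)>0$ such that, for every $\eta>0$, w.h.p.*
$$\mathcal G(m_{\max}\ge\eta)\le e^{-\lambda\eta^2N/2}.$$

The hypothesis does not involve the number of agents, their temperatures or their interaction.

#### 2.3.2 The $\alpha$–$t$ plane

For $0<\alpha<1$ define
$$R(\alpha,x)=1+\log(1+x)-\alpha\log\frac{1+x+\alpha}{\alpha}. \tag{6}$$
This function increases with $x$. Let $x_*$ be the solution of $R(\alpha,x_*)=2\log2$, and put
$$t_*(\alpha)=\frac{x_*(1+x_*)}{1+\kappa x_*},\qquad \theta(\alpha)=\frac{2(1+x_*)}{\kappa^2}\,e^{-x_*/2}. \tag{7}$$

**Theorem 2.**

*(a) If $0.8\le\alpha<1$, then $\theta(\alpha)<1/4$, and every society with $\max_kt_k\le t_*(\alpha)-\theta(\alpha)$ fails.*

*(b) If $0.8\le\alpha<1$, an isolated network with $t>t_*(\alpha)$ retrieves at all sufficiently low temperatures.*

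*(c) If $\alpha\ge1$, every society fails.*

| $\alpha$ | Time $t_*$ beyond which one agent retrieves | Bound $\theta$ on the time saved by any society |
|---|---|---|
| 0.80 | 77.9 | 0.084 |
| 0.85 | 211 | $4\times10^{-5}$ |
| 0.90 | $1.21\times10^3$ | $2\times10^{-24}$ |

*Table 1. Rounded values of (7).*

Expanding (6) as $\alpha\to1$ gives
$$t_*(\alpha)\sim\frac{e}{1-\alpha}\Big(\frac4e\Big)^{1/(1-\alpha)}.$$
Some member of the society has to spend almost all of this time. It cannot be shared out among agents that each dream less.

This is compatible with the mutualism found in [6]. There the pair and the isolated agent are compared at the same temperature, and the capacity curves are borders of metastability. In Theorem 2(b) the isolated agent is allowed to cool.

#### 2.3.3 The line $t=0$

**Theorem 3.** *If $\alpha\ge0.137$, every society with $t_1=\dots=t_K=0$ fails.*

Thus no interaction among finitely many Hebbian agents makes retrieval the equilibrium phase all the way to the load $0.138$, where a single agent is predicted to lose metastable retrieval. The constant $0.137$ was chosen so that the proof can be checked by hand. It is not optimized.

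#### 2.3.4 The $\epsilon$–$T$ plane

**Corollary 4.** *Consider the pair (2) at temperature $T=1/\beta$, under the hypotheses of Theorem 1, 2(a), 2(c) or 3. Put $\epsilon_0=(1+\sqrt\alpha)^2+2T\log2$ and let $\epsilon>\epsilon_0$. For every $\eta>0$, the Gibbs probability of*
$$\{m_{\max}<\eta,\quad h^2>1-\epsilon_0/\epsilon-\eta\}$$
*tends to one in probability.*

*Proof.* The claim about $m_{\max}$ follows from failure. Since $0\preceq J_t\preceq\max(1,\|W\|)$, w.h.p. $0\le\mathcal E_X\le\beta N((1+\sqrt\alpha)^2+o(1))$. The states with $h^2\le1-\epsilon_0/\epsilon-\eta$ number at most $4^N$, so their total weight is at most $e^{\beta\epsilon N(1-\eta)+o(N)}$. A single state with $h=1$ has weight at least $e^{\beta\epsilon N}$. ∎

This establishes the reinforced delusion phase without any assumption on replica symmetry.

## 3. Conclusions

For equilibrium retrieval at loads $0.8\le\alpha<1$, interaction among finitely many agents replaces almost none of the dreaming that one agent needs. At smaller loads Theorem 1 still applies, but we have not matched it with a converse.

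The result also bears on whether agents can recognize their own delusion. The measure $P_N$ may be conditioned on any event that does not involve the patterns, such as prescribed values of all mutual overlaps. While a counterfeit exists, no test of this kind makes true memories prevail in equilibrium.

Two questions remain open here. The first is the largest metastable capacity of a general society. The second is how fast $K$ must grow with $N$ to escape the bound. For $K=p$, repelling Hebbian agents encode the factorization of the Hebb matrix [16], and our argument does not apply.

## References

[1] J. J. Hopfield, Proc. Natl. Acad. Sci. USA 79 (1982) 2554.

[2] D. J. Amit, H. Gutfreund, H. Sompolinsky, Ann. Phys. 173 (1987) 30.

[3] J. J. Hopfield, D. I. Feinstein, R. G. Palmer, Nature 304 (1983) 158.

[4] A. Fachechi, E. Agliari, A. Barra, Neural Networks 112 (2019) 24.

[5] E. Agliari, F. Alemanno, A. Barra, A. Fachechi, *Dreaming neural networks: rigorous results*, arXiv:1812.09077.

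[6] P. Zanin, N. Caticha, *Interacting dreaming neural networks*, J. Stat. Mech. (2023) 043401.

[7] E. Agliari, A. Alessandrelli, A. Barra, M. S. Centonze, F. Ricci-Tersenghi, *Networks of neural networks: more is different*, arXiv:2501.16789.

[8] A. Barra, F. Durante, A. Ladiana, M. Marra Solazzo, *Do Hopfield networks dream of stored patterns?*, arXiv:2605.13721.

[9] A. Barra, F. Durante, *Existence of the thermodynamic limit for the Hopfield model*, arXiv:2610.41938.

[10] A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa, J.-C. Mourrat, *Free energy of the Hopfield model*, arXiv:2611.03306.

[11] A. Alessandrelli, A. Fachechi, *Towards equilibrium physics of the Hopfield model*, arXiv:2612.23419.

[12] D. Achlioptas, A. Coja-Oghlan, *Algorithmic barriers from phase transitions*, FOCS 2008; F. Krzakala, L. Zdeborová, Phys. Rev. Lett. 102 (2009) 238701.

[13] P. Reimann, C. Van den Broeck, Phys. Rev. E 53 (1996) 3989.

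[14] J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborová, *Optimal errors and phase transitions in high-dimensional generalized linear models*, Proc. Natl. Acad. Sci. USA 116 (2019) 5451, arXiv:1708.03395.

[15] J. Bruna, O. Regev, M. J. Song, Y. Tang, *Continuous LWE*, STOC 2021.

[16] F. Camilli, M. Mézard, *The decimation scheme for symmetric matrix factorization*, arXiv:2307.16564.

[17] S. Boucheron, G. Lugosi, P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[18] D. Guo, S. Shamai, S. Verdú, IEEE Trans. Inf. Theory 51 (2005) 1261.

# Supplemental Material

We write $\|\cdot\|$ for the operator norm. All the random matrices below have $\|X\|\le C\sqrt N$ w.h.p., and $\|X\|/\sqrt N$ has bounded moments. Their log partition functions are $O(N+\|X\|^2)$ in absolute value. Estimates with error $o(N)$ in probability therefore also hold in mean.

## Appendix A. Details of the comparison

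Let $X^{(n)}$ have binary patterns in its first $n$ columns and independent standard Gaussian entries elsewhere. For real $\lambda$ define
$$f_n(\lambda)=\frac1N\mathbb E\log\int\exp\Big(\mathcal E_{X^{(n)}}+\lambda N\sum_{\mu\le n}|m^\mu|^2\Big)dP_N .$$
These numbers depend on $N$, and we do not need them to converge. Note that $f_0$ does not depend on $\lambda$.

### A.1 Reduction to finitely many binary patterns

Let $\mu(\sigma)$ be the first index that maximizes $|m^\mu|$.

**Lemma 5.** *Fix a society, $\lambda\in\mathbb R$ and $\varepsilon>0$. There is $n\ge1$ such that, for binary patterns, w.h.p.*
$$Z\ge e^{N(f_0-\varepsilon)} \tag{8}$$
*and*
$$\int\min_{|S|=n,\ \mu(\sigma)\in S}\exp\Big(\mathcal E_X+\lambda N\sum_{\mu\in S}|m^\mu|^2\Big)dP_N\le e^{N(f_n(\lambda)+\varepsilon)}. \tag{9}$$

*Proof.* Constants may depend on $\alpha,\lambda,K,\beta_k,t_k$. They depend on the parameters $n,\zeta$ introduced below only when written $C_n$.

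*Step 1: hidden variables.* Let $w^1,\dots,w^K$ be independent standard Gaussian vectors in $\mathbb R^p$. Put $y^k=Xw^k/\sqrt N$ and $c_k=\sqrt{\beta_k(1+t_k)}$. Gaussian integration gives
$$e^{\mathcal E_X}=\mathcal D\;\mathbb E_w e^{\sum_iu_i},\qquad u_i=\sum_k\Big(c_k\sigma_i^ky_i^k-\frac{t_k}2(y_i^k)^2\Big),$$
where $\mathcal D=\prod_k\det(1+t_kW)^{1/2}$. By the Marchenko–Pastur law, $N^{-1}\log\mathcal D$ has the same limit for $X$ and for $X^{(n)}$.

In the resulting joint Gibbs measure, $w^k$ given $\sigma$ is Gaussian. Its covariance is at most the identity and its mean has norm at most $c_k\|X\|$. Fix a large $L>\alpha$. W.h.p. the event that $|w^k|^2\le LN$ for all $k$ then has conditional probability $1-o(1)$, uniformly in $\sigma$.

For $\zeta\in(0,1)$ put $n=\lceil KL/\zeta^2\rceil+1$. For $|S|\in\{0,n\}$ define
$$\Omega_S=\{|w^k|^2\le LN,\ |w^k_\mu|\le\zeta\sqrt N\ \text{ for all }k\text{ and all }\mu\notin S\},$$
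$$\Psi_S(X)=\log\int\mathbb E_w\mathbf 1_{\Omega_S}\exp\Big(\sum_iu_i+\lambda N\sum_{\mu\in S}|m^\mu|^2\Big)dP_N .$$
Under the norm constraints, fewer than $n$ indices $\mu$ can violate the coordinate constraints. Hence w.h.p.
$$\text{left side of (9)}\le2\mathcal D\sum_{|S|=n}e^{\Psi_S(X)},\qquad Z\ge\mathcal De^{\Psi_\emptyset(X)}. \tag{10}$$

Write $\langle\cdot\rangle$ for the Gibbs average associated with $\Psi_S$. Let $X_\tau$ be the matrix obtained by replacing each entry outside the columns $S$ by $\sqrt\tau\,\xi_i^\mu+\sqrt{1-\tau}\,z_i^\mu$, where the $z_i^\mu$ are independent standard Gaussians.

*Step 2: a moment bound.* We claim that, for each $A$ and all large $N$,
$$\mathbb E\langle e^{A|y_i|}\rangle\le C(A), \tag{11}$$
uniformly in $i$ and $\tau$.

Let $\tilde m^\mu$ be the overlap with site $i$ omitted, and put $\tilde y_i=\sum_{\mu\in S}\xi_i^\mu\tilde m^\mu$. The part of the exponent that depends on row $i$ is $U=u_i+2\lambda\sigma_i\cdot\tilde y_i$. With $Y=(y_i,\tilde y_i)$,
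$$-C(1+|Y|^2)\le U\le C(1+|Y|).$$
Let $\langle\cdot\rangle_0$ be the Gibbs average with $U$ removed, and condition on the other rows.

Outside an exponentially rare event for those rows, $\sum_{\mu\in S}|\tilde m^\mu|^2\le2K$ for all $\sigma$. Then $Y$ is uniformly subgaussian for fixed $(\sigma,w)$. So $Q=\langle e^{2c|Y|^2}\rangle_0$ has bounded mean for a small constant $c$.

Jensen's inequality gives $\langle e^U\rangle_0^{-1}\le CQ^{C}$. Therefore $\langle e^{c|Y|^2}\rangle\le CQ^{C'}$ for some $C'\ge1$. A second use of Jensen's inequality gives $\langle e^{c|Y|^2/C'}\rangle\le CQ$, which yields the required conditional bound.

On the rare event we still have $\sum_{\mu\in S}|\tilde m^\mu|^2\le Kn$. The same argument then gives a constant depending on $n$, so this event contributes $o(1)$. This proves (11).

*Step 3: interpolation.* Differentiate $\mathbb E\Psi_S(X_\tau)$ in $\tau$. Use Gaussian integration by parts for the $z_i^\mu$, and for the signs use
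$$|\mathbb E\xi F(\xi)-\mathbb EF'(\xi)|\le\sup_{[-1,1]}|F''|.$$
The second derivatives of $\Psi_S$ cancel, leaving
$$\Big|\frac d{d\tau}\mathbb E\Psi_S(X_\tau)\Big|\le\sum_i\sum_{\mu\notin S}\mathbb E\sup_{|r|\le2}\big|\partial_{i\mu}^3\Psi_S(X_\tau+re_{i\mu})\big|,$$
where $e_{i\mu}$ is a matrix unit.

The exponent is quadratic in each entry, so
$$|\partial^3_{i\mu}\Psi_S|\le CN^{-3/2}\langle(1+|y_i|)^3|w_\mu|^3\rangle .$$
The shift by $r$ changes the exponent by at most $C(1+|y_i|)$. The supremum over $r$ is thus at most
$$CN^{-3/2}\langle e^{C|y_i|}|w_\mu|^3\rangle\langle e^{C|y_i|}\rangle .$$
On $\Omega_S$ we have $N^{-3/2}\sum_{\mu\notin S}|w_\mu|^3\le C\zeta$. With (11) this gives
$$|\mathbb E\Psi_S(X_1)-\mathbb E\Psi_S(X_0)|\le C\zeta N. \tag{12}$$

At $\tau=0$ the cutoffs can be removed. Indeed, consider the uncut Gibbs measure averaged over the disorder. By rotation invariance of the Gaussian columns, each vector $(w^k_\mu)_{\mu\notin S}$ has a uniform direction, independent of its norm. Together with Step 1, this shows that $\Omega_S$ has probability $1-o(1)$. Hence
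$$\mathbb E\log\mathcal D+\mathbb E\Psi_S(X_0)=Nf_{|S|}(\lambda)+o(N). \tag{13}$$

*Step 4: concentration.* Let $X$ be binary, and let $X^{i\mu}$ be $X$ with one entry flipped. Jensen's inequality gives
$$\Psi_S(X)-\Psi_S(X^{i\mu})\le\frac C{\sqrt N}\sum_k\langle(1+t_k|y_i^k|)|w^k_\mu|\rangle+C\mathbf 1_{\mu\in S}.$$

If $t_k>0$, then $\langle|y^k|^2\rangle\le CN$ for every binary $X$. To see this, note that the $w^k$ are independent given $\sigma$. The cutoff set for $w^k$ is symmetric and has Gaussian measure at least $1/2$, and $\mathbb E_w|y^k|^2=p$. By Jensen's inequality the conditional normalizing constant is at least $e^{-CN}$. Also
$$c_k\sigma^k\cdot y^k-t_k|y^k|^2/4\le c_k^2N/t_k .$$
Thus $\langle e^{t_k|y^k|^2/4}\rangle\le e^{CN}$, which implies the assertion.

By Cauchy–Schwarz,
$$\sum_{i,\mu}\big(\Psi_S(X)-\Psi_S(X^{i\mu})\big)_+^2\le C_nN .$$
A function of independent signs with this property has variance at most $C_nN$, and exceeds its mean by $r$ with probability at most $e^{-r^2/(C_nN)}$ [17, Theorems 3.1 and 6.7].

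Apply the variance bound to $\Psi_\emptyset$ and the tail bound to each of the at most $p^n$ sets of size $n$. Equations (10), (12) and (13) then prove the lemma, once $\zeta$ is small enough. ∎

### A.2 Hiding a counterfeit

We use the following case of [14, Theorem 1]. Let $w,z_1,\dots,z_M$ be independent standard Gaussian vectors in $\mathbb R^d$, with $M/d\to\rho\in(0,\infty)$. Let $\pi:\mathbb R\to[0,1]$ be continuous. Given these vectors, draw independent labels $L_j\in\{0,1\}$ with $\mathbb P(L_j=1)=\pi(z_j\cdot w/\sqrt d)$. Then
$$-\frac1dH(L\mid z_1,\dots,z_M)\to\sup_{0\le q<1}\Big\{-\frac{\Lambda(q)}2-\rho\,\mathbb E\,\mathsf h(\pi_q(V))\Big\}. \tag{14}$$
Here $H$ is Shannon entropy, $\mathsf h$ is binary entropy, $V,V'$ are independent standard normal variables, and $\pi_q(v)=\mathbb E\pi(\sqrt q\,v+\sqrt{1-q}\,V')$.

**Lemma 6.** *Assume (5) and $d/N\to\alpha$. Let $Y$ be an $N\times d$ matrix with independent entries, distributed as $\nu$ in the first column and standard Gaussian elsewhere. It can be coupled to a matrix $\tilde Y$ with the following properties:*

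*(i) $\|YY^T-\tilde Y\tilde Y^T\|=o(N)$ in probability.*

*(ii) For every $c'>0$, $\mathbb P(\tilde Y\in B)\to0$ uniformly over sets $B$ of standard Gaussian measure at most $e^{-c'N}$.*

*Proof.* Take $\pi=c\ell$ with $c$ small, and $M=\lceil(1+c)N/c\rceil$. Define $\ell_q$ in the same way as $\pi_q$. It is the density of $\sqrt q\,y+\sqrt{1-q}\,z$ with respect to the normal law.

Since $\ell$ is even, its Hermite expansion gives
$$\operatorname{Var}\ell_q(V)\le q^2\operatorname{Var}\ell(V)\le2\Lambda(q)\operatorname{Var}\ell(V).$$
Using $\log u\le u-1$, we obtain
$$\mathsf h(c)-\mathbb E\,\mathsf h(c\ell_q)=cD(q)+\mathbb E(1-c\ell_q)\log\frac{1-c\ell_q}{1-c}\le cD(q)+\frac{c^2}{1-c}\operatorname{Var}\ell_q .$$
Here $\rho=(1+c)/(c\alpha)$. By (5), if $c$ is small enough, $\rho$ times the right side is at most $\Lambda(q)/2$ for every $q$.

We also have $H(L)\le M\mathsf h(c)+o(N)$. So (14) shows that the mutual information between the labels and the vectors $z_j$ is $o(N)$.

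W.h.p. at least $N$ labels equal one. Let the first $N$ corresponding vectors be the rows of $\tilde Y$. On the exceptional event, take $\tilde Y=Y$, freshly sampled.

If labels and vectors were independent, the selected rows would be standard Gaussian. For any two laws $\mathbb P,\mathbb Q$ and any event $A$,
$$\mathbb P(A)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2}{\log(1/\mathbb Q(A))}.$$
Applying this to the joint law and the product of its marginals proves (ii).

Given $w$ and the labels, the selected rows are independent. They are standard Gaussian orthogonally to $w$. Along $w$, their density with respect to the normal law is proportional to $\ell(r\,\cdot)$, where $r=|w|/\sqrt d\to1$ in probability. Since $\ell$ is bounded and continuous, this law tends to $\nu$ in quadratic Wasserstein distance.

Rotate $w$ to the first axis and couple the first columns by quantiles. They then differ by $o(\sqrt N)$ in norm, which proves (i). ∎

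### A.3 Proof of Theorem 1

Put $\bar y=\mathbb E|y|$, and let $x_k\le x$ correspond to $t_k$ through (3). Condition (4) and compactness give $\omega>0$ such that
$$\frac{\bar y^2}{1+x'\,\mathbb Ey^2}\ge\frac{1+\omega}{1+x'}\qquad\text{for all }x'\in[0,x]. \tag{15}$$
Set $\lambda=\omega/(4K(1+\omega))$. We show that for every fixed $j\ge1$,
$$f_j(\lambda)\le f_{j-1}(\lambda)+o(1). \tag{16}$$

*Inserting a column.* Delete column $j$ of $X^{(j)}$, together with its term $\lambda N|m^j|^2$. Denote the remaining partition function, Gibbs average and resolvents by $Z'$, $\langle\cdot\rangle'$ and $G'_k$. By the Sherman–Morrison formula, inserting a column $\mathbf y$ adds to $\mathcal E$ the quantity
$$\Delta(\mathbf y)=\sum_k\frac{\beta_k(1+t_k)}2\,\frac{(\mathbf y\cdot G_k'\sigma^k)^2}{N+t_k\,\mathbf y\cdot G_k'\mathbf y}\ \ge0 .$$

Let $\mathbf y$ have independent entries of law $\nu$. Then $t_k\mathbf y\cdot G'_k\mathbf y/N\to x_k\mathbb Ey^2$ in probability. Replacing the denominators by $N(1+x_k\mathbb Ey^2)$ therefore changes $\Delta$ by $o(N)$ in mean, uniformly in $\sigma$. For a binary column $\xi$, the corresponding denominators are $N(1+x_k)$.

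*The counterfeit dominates the true pattern.* After this replacement, $\log\langle e^{\Delta(\mathbf y)}\rangle'$ is a convex function of $\mathbf y$, whatever the measure $\langle\cdot\rangle'$ is. The signs $\xi$ of $\mathbf y$ are uniform, and $\mathbb E[\mathbf y\mid\xi]=\bar y\,\xi$. Conditional Jensen's inequality and (15) give
$$\mathbb E\log\langle e^{\Delta(\mathbf y)}\rangle'\ge\mathbb E\log\langle e^{(1+\omega)\Delta(\xi)}\rangle'-o(N). \tag{17}$$

For fixed $\sigma$, each $\sqrt N\,m_k^j$ is subgaussian with variance proxy one. Hence $\mathbb E\langle e^{N|m^j|^2/(4K)}\rangle'\le\sqrt2$. Apply Hölder's inequality with exponents $1+\omega$ and $(1+\omega)/\omega$, then (17) and $\Delta\ge0$:
$$\begin{aligned}
Nf_j(\lambda)&=\mathbb E\log Z'+\mathbb E\log\langle e^{\Delta(\xi^j)+\lambda N|m^j|^2}\rangle'\\
&\le\mathbb E\log Z'+\frac1{1+\omega}\mathbb E\log\langle e^{(1+\omega)\Delta(\xi^j)}\rangle'+O(1)\\
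&\le\mathbb E\log\big(Z'\langle e^{\Delta(\mathbf y)}\rangle'\big)+o(N).
\end{aligned} \tag{18}$$

*The counterfeit gains nothing over Gaussian columns.* The last partition function in (18) has $j-1$ binary columns followed by a block $Y$ as in Lemma 6. Condition on the binary columns and call its logarithm $F(Y)$. The resolvent identity gives
$$|F(Y)-F(\tilde Y)|\le C\|YY^T-\tilde Y\tilde Y^T\|. \tag{19}$$

In particular, $F$ is $C\sqrt N$-Lipschitz in the entries on $\{\|Y\|\le C\sqrt N\}$. The complement of this set has exponentially small Gaussian measure. By Gaussian concentration, for every $\varepsilon>0$, the set where $F$ differs from its Gaussian median by more than $\varepsilon N$ also has exponentially small Gaussian measure.

Lemma 6 and (19) now show that $F(Y)$ is within $o(N)$ of that median in probability. The right side of (18) is therefore $Nf_{j-1}(\lambda)+o(N)$, which proves (16).

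*Conclusion.* We have $f_n(\lambda)\le f_0+o(1)$ for every fixed $n$. Since $\lambda>0$, dividing (9) by (8) gives, for every $\varepsilon>0$, w.h.p.
$$\int e^{\lambda Nm_{\max}^2}\,d\mathcal G\le e^{3\varepsilon N}.$$
Take $\varepsilon=\lambda\eta^2/6$ and apply Markov's inequality. ∎

## Appendix B. Explicit counterfeits

### B.1 Patterns with Gaussian blur

Take $y=s\xi+\delta z$, where $\xi$ is a uniform sign, $s>0$ and $0<\delta<1$. Its density $\ell$ is even, bounded and continuous. Moreover,
$$\mathbb E|y|>s,\qquad\operatorname{Var}|y|<\delta^2. \tag{20}$$

Let $I(\gamma)$ be the mutual information between $\xi$ and $\sqrt\gamma\,\xi+z$. It is concave and increases from $0$ to $\log2$. By [18] and a Gaussian change of measure,
$$2I'(\gamma)=\mathbb E\operatorname{sech}^2(\gamma+\sqrt\gamma z)=e^{-\gamma/2}\,\mathbb E\operatorname{sech}(\sqrt\gamma z).$$
Since $\operatorname{sech}u\ge e^{-u^2/2}$ and $\int\operatorname{sech}=\pi$,
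$$e^{-\gamma}\le\frac{e^{-\gamma/2}}{\sqrt{1+\gamma}}\le2I'(\gamma)\le\sqrt{\frac\pi{2\gamma}}\,e^{-\gamma/2}. \tag{21}$$
Integrating from $0$ and from $\infty$ gives
$$2I(\gamma)\ge\max\Big\{1-e^{-\gamma},\ 2\log2-\sqrt{2\pi/\gamma}\;e^{-\gamma/2}\Big\}. \tag{22}$$

Put
$$b=1-\delta^2,\qquad r=b/s^2,\qquad v=1-bq,\qquad\gamma=qs^2/v .$$
Then $v=1/(1+r\gamma)$, and $\gamma$ runs over $(0,s^2/\delta^2)$ as $q$ runs over $(0,1)$. The variable $\sqrt q\,s\xi+\sqrt v\,z$ has differential entropy $\frac12\log(2\pi ev)+I(\gamma)$. It follows that
$$2D(q)-\alpha\Lambda(q)=\Phi-2I(\gamma),\qquad\Phi=-\alpha\Lambda(q)-\log v+(s^2-b)q .$$
Using $d\gamma/dq=s^2/v^2$, we find
$$\frac{d\Phi}{d\gamma}=\frac1{(1+r\gamma)^2}\Big[1+r^2\gamma-\frac{\alpha\gamma}{s^2(s^2-\delta^2\gamma)}\Big]. \tag{23}$$

The ratio in (5) is continuous and tends to zero as $q\to1$. To prove (5) it therefore suffices to show, for some $c>0$, that
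$$2I-\Phi>0\ \text{ on }(0,s^2/\delta^2),\qquad 2I-\Phi\ge c\gamma^2\ \text{ near }0. \tag{24}$$

### B.2 Proof of Theorem 2(a) and (c)

**Lemma 7.** *Suppose that $0.8\le\alpha<1$, $x\ge18$, $\kappa x\ge1$ and*
$$R(\alpha,x)\le2\log2-e^{-x/2}.$$
*Then a counterfeit exists.*

*Proof.* Choose
$$\delta^2=\frac g{1+x},\qquad s^2=1+x\delta^2=b+g .$$
Condition (4) follows from (20). By (3) we have $g\le0.243$ and $\delta^2\le0.013$. Hence $0.8\le r\le b<1$.

Put $q_0=(1+x)/(1+x+\alpha)$. Equation (3) gives $(\alpha+g)q_0=1$ and $bq_0=x/(1+x)$. Substitution then yields
$$\frac{d\Phi}{dq}=\frac{s^2(1-q/q_0)(1-rq)}{(1-q)v},\qquad\max_q\Phi=\Phi\big|_{q=q_0}=R(\alpha,x). \tag{25}$$
The value of $\gamma$ at $q_0$ is
$$\gamma_0=\frac{(1+x)(1+x+xg)}{1+x+\alpha}\ge1+x\ge19,$$
because $xg\ge\kappa x\ge1$. We verify (24) on four ranges.

*Range $0<\gamma\le2$.* By (23), $d\Phi/d\gamma\le(1+\kappa r^2\gamma)/(1+r\gamma)^2$. This bound increases with $\kappa$ and decreases with $r$. Therefore
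$$\Phi\le B(\gamma):=\int_0^\gamma\frac{1+0.128u}{(1+0.8u)^2}\,du=\frac{0.84\gamma}{1+0.8\gamma}+0.2\log(1+0.8\gamma).$$
The function $\log(e^{-\gamma}/B'(\gamma))$ is concave, vanishes at $0$ and has slope $0.472$ there. So $1-e^{-\gamma}-B$ grows quadratically near $0$, and its derivative changes sign only once. It is positive at $\gamma=2$, where $B<0.838$ and $1-e^{-2}>0.864$. With (22), this settles the range.

*Range $2\le\gamma\le10$.* Both $B$ and $2I$ are concave. On each interval below, bound $B$ from above by a tangent and $2I$ from below by its chord, using (22) at the endpoints.

| Interval | Tangent to $B$ at | Tangent at the endpoints is at most | $2I$ at the endpoints is at least |
|---|---|---|---|
| $[2,3]$ | 2 | 0.838, 1.024 | 0.864, 1.063 |
| $[3,5]$ | 5 | 1.031, 1.162 | 1.063, 1.294 |
| $[5,10]$ | 10 | 1.233, 1.373 | 1.294, 1.380 |

Thus $\Phi\le B<2I$ on this range.

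*Range $\gamma\ge\gamma_0-1$.* Here $\gamma\ge x$, so (22) and (25) give $2I>2\log2-e^{-x/2}\ge\Phi$.

*Range $10\le\gamma\le\gamma_0-1$.* We have $1-q/q_0=v(1-\gamma/\gamma_0)$ and $1-rq\ge v\ge1-q$. Hence (25) gives
$$\frac{d\Phi}{d\gamma}\ge v^2\Big(1-\frac\gamma{\gamma_0}\Big)\ge\frac{1-\gamma/\gamma_0}{(1+\gamma)^2}.$$
By (21), $2I'\le0.4e^{-\gamma/2}$. On this range,
$$0.4(1+\gamma)^2e^{-\gamma/2}\le1-\gamma/\gamma_0 .$$
Indeed, the left side is convex, so only the endpoints need checking. At $\gamma=10$ the left side is less than $0.33<9/19$. At $\gamma=\gamma_0-1$ the inequality reads $0.4\gamma_0^3e^{-(\gamma_0-1)/2}\le1$, which holds for $\gamma_0\ge19$.

So $\Phi-2I$ is nondecreasing on this range. It is negative at the right endpoint, hence negative throughout. ∎

*Part (a).* The function $R$ decreases with $\alpha$, and $R(0.8,18.7)<1.386<2\log2$. Thus $x_*>18.7$. Also $R\le1+\kappa\log(1+x)$, which gives
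$$1/\kappa\le2.6\log(1+x_*). \tag{26}$$
Inserting this in (7) produces bounds that decrease in $x_*$ for $x_*\ge18.7$. They give $\kappa\theta<0.03$ and $\theta<1/4$.

Take $x=x_*-\kappa\theta$. Then $x\ge18$, and $\kappa x\ge1$ by (26). Since $\partial_xR\ge\kappa/(1+x)$,
$$R(\alpha,x)\le2\log2-\frac{\kappa^2\theta}{1+x_*}=2\log2-2e^{-x_*/2}\le2\log2-e^{-x/2}.$$
So Lemma 7 applies. By (3),
$$\frac{dt}{dx}=\frac{1+2x+\kappa x^2}{(1+\kappa x)^2}\le\frac1\kappa .$$
The dreaming time corresponding to $x$ is therefore at least $t_*-\theta$. Theorem 1 proves (a).

*Part (c).* By (26), $t_*(\alpha')\ge x_*(\alpha')\to\infty$ as $\alpha'\to1$. Every finite $t$ therefore has a counterfeit at some load $\alpha'<1$. Conditions (4) and (5) persist when the load increases, so Theorem 1 proves (c). ∎

### B.3 Proof of Theorem 3

It suffices to treat $\alpha=0.137$. Take $s^2=0.93$ and $\delta^2=0.41$. Then
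$$\mathbb E|y|=s\operatorname{erf}\Big(\frac s{\sqrt2\,\delta}\Big)+\delta\sqrt{\frac2\pi}\,e^{-s^2/(2\delta^2)}>1.001,$$
so (4) holds with $x=0$.

For $0<\gamma<s^2/\delta^2<2.27$, we claim that
$$(1+\gamma)\,2I'(\gamma)\ge\sqrt{(1+\gamma)e^{-\gamma}}\ge1-\frac{3\gamma^2}{12+8\gamma}.$$
The first inequality is (21). In the second, both sides are positive and equal one at $\gamma=0$. Comparing logarithmic derivatives reduces it to
$$(1+\gamma)(144+48\gamma)\ge(12+8\gamma-3\gamma^2)(12+8\gamma),$$
and the difference of these two sides is $20\gamma^2+24\gamma^3$.

Equation (23) can be written as
$$(1+\gamma)\frac{d\Phi}{d\gamma}=1-\frac\gamma{(1+r\gamma)^2}\Big[\frac\alpha{s^4}\,\frac{1+\gamma}{1-\delta^2\gamma/s^2}-(1-r)^2\Big].$$
Here $\alpha/s^4\ge0.158$, $\delta^2/s^2\ge0.44$, $(1-r)^2\le0.134$ and $r\le0.635$. So (24) follows if, for $0\le\gamma\le s^2/\delta^2$,
$$\frac{0.158(1+\gamma)}{1-0.44\gamma}-0.134>\frac{3\gamma(1+0.635\gamma)^2}{12+8\gamma}.$$

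After clearing denominators, the left side minus the right side is at least
$$0.28-0.21\gamma-0.76\gamma^2+0.46\gamma^3+0.53\gamma^4 .$$
Use $\gamma^3\ge1.3\gamma^2-0.43\gamma$ and $\gamma^4\ge0.84\gamma^2-0.18$. The polynomial is then at least $0.18-0.41\gamma+0.28\gamma^2$, which has negative discriminant. Hence $\nu$ is a counterfeit, and Theorem 1 applies. ∎

## Appendix C. One agent at low temperature

We prove Theorem 2(b). Let $0.8\le\alpha<1$ and $t>t_*$, so that $R(\alpha,x)>2\log2$ and $g<\sqrt\alpha$. For an Ising state,
$$\mathcal E_X(\sigma)=\beta'(N-\sigma\cdot G_t\sigma),\qquad\beta'=\frac{\beta(1+t)}{2t}.$$
The Sherman–Morrison formula gives $\xi^1\cdot G_t\xi^1/N\to a_0:=g/(1+x)$. Keeping only the state $\xi^1$, we get w.h.p.
$$N^{-1}\log Z\ge\beta'(1-a_0)-\log2-o(1). \tag{27}$$
We now bound the weight of the states with small overlaps.

*A spectral identity.* Let $\varrho$ be the limiting spectral law of $W$, and put $V(t)=\int\log(1+tu)\,\varrho(du)$. From $V'(t)=(1-g)/t$ and (3),
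$$V(t)=\alpha\log(1+x)-\log g+g-1 .$$
This formula and (3) extend analytically to $t>-(1+\sqrt\alpha)^{-2}$. That range corresponds to $x>-1/(1+\sqrt\alpha)$, that is, to $\kappa<g<1+\sqrt\alpha$.

Let $t'<0$ be the point where $g$ takes the value $g'=1+g$. By (3), $1+x'=\alpha(1+x)/(1+x+\alpha)$ and $t'=x'/g'$. Put $c=g'/a_0$ and $\psi=(c-1)/(1-a_0)>0$. Direct substitution gives
$$1+\psi\Big(\frac1{1+tu}-a_0\Big)=c\,\frac{1+t'u}{1+tu},\qquad\log c+V(t')-V(t)=R(\alpha,x).$$
The first expression is positive on $[0,(1+\sqrt\alpha)^2]$. By continuity there is $a_1\in(a_0,1)$ for which positivity persists and
$$\frac12\int\log\Big[1+\psi\Big(\frac1{1+tu}-a_1\Big)\Big]\varrho(du)>\log2. \tag{28}$$

*A first moment bound.* Fix $n$. Let $G^0$ be the resolvent $G_t$ built from the Gaussian columns of $X^{(n)}$ alone, with eigenvalues $e_1,\dots,e_N$. Its eigenbasis may be taken uniformly distributed. For a fixed vector $\mathbf v\ne0$, Chernoff's inequality gives
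$$\mathbb P\big(\mathbf v\cdot G^0\mathbf v\le a_1|\mathbf v|^2\,\big|\,(e_i)\big)=\mathbb P_z\Big(\sum_i(e_i-a_1)z_i^2\le0\Big)\le\prod_i\big(1+\psi(e_i-a_1)\big)^{-1/2}.$$
The spectral law and the largest eigenvalue of the Gaussian block converge. So by (28), w.h.p. all factors are positive and this bound is at most $2^{-N}e^{-c'N}$ for some $c'>0$.

Condition on the binary columns. Apply the bound to the vectors $\mathbf v=\sigma-\sum_{\mu\le n}w_\mu\xi^\mu$, where $\sigma\in\{\pm1\}^N$ and $w$ ranges over a $1/N$-net of $\{|w|^2\le t\}$. The net has polynomial size. Hence w.h.p.
$$\mathbf v\cdot G^0\mathbf v\ge a_1|\mathbf v|^2-o(N)$$
for all $\sigma$ and all $|w|^2\le t$.

The resolvent of the full matrix $X^{(n)}$ satisfies
$$\sigma\cdot G_t\sigma=\min_{w\in\mathbb R^n}\big\{\mathbf v\cdot G^0\mathbf v+N|w|^2/t\big\},$$
and the minimizer has $|w|^2\le t$. Write $m=(m^\mu)_{\mu\le n}$. Since $|\mathbf v|^2\ge N(1-2w\cdot m)$, minimizing over $w$ gives
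$$\sigma\cdot G_t\sigma/N\ge a_1-t|m|^2-o(1).$$
Consequently, for every fixed $n$,
$$f_n(-\beta't)\le\beta'(1-a_1)+o(1). \tag{29}$$

*Conclusion.* Take $\beta$ so large that $\beta'(a_1-a_0)\ge3+\log2$. Let $n$ be given by Lemma 5 with $\lambda=-\beta't$ and $\varepsilon=1$. Choose $\eta>0$ with $\beta'tn\eta^2\le1$.

On $\{m_{\max}<\eta\}$, the integrand in (9) is at least $e^{\mathcal E_X-N}$. Combining (9), (27) and (29), we obtain w.h.p.
$$\frac1N\log\mathcal G(m_{\max}<\eta)\le2+\log2-\beta'(a_1-a_0)+o(1)\le-1+o(1).$$
The isolated network therefore retrieves. ∎
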